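\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newtheorem{as}{Assumption}

\title{A Short Proof of the Fast Convergence of Layer-wise\\ Natural Gradient Descent in Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural gradient descent (NGD) is usually run with a layer-wise approximation of the Fisher information. Karakida and Osawa showed that this costs nothing in convergence speed at infinite width, and they determined the dynamics on training and test samples. Their proof combines an imported bound on the Jacobian over a ball, a convergence theorem, and a Gr\"onwall comparison with the linearized model. We give a simpler, self-contained proof. The linearized parameters move along a line segment, so the network needs to be controlled only in a thin tube around that segment. A Gaussian fourth moment gives this control, and one induction then yields both convergence and linearization. When the activation and its derivative are Lipschitz, the error at width $M$ is $O(M^{-1/2})$ in probability, uniformly in time. The matrix that couples the layers need only be invertible.
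\end{abstract}

\section{Introduction}

Natural gradient descent (NGD) preconditions the gradient with the Fisher information matrix (FIM) \cite{amari}. In deep networks this matrix is too large to invert, and it is commonly replaced by an approximation whose blocks correspond to layers \cite{martens}. Karakida and Osawa \cite{ko} explained why the replacement is harmless at large width. Their main result \cite[Theorem 4.1]{ko} states that all training residuals then decay at one common rate, as under exact NGD, and it gives the prediction on test samples in closed form.

Their proof has several stages. It imports a Lipschitz bound for the Jacobian on a ball, and transfers this bound to the inverse of a damped block matrix. It proves convergence by induction. It then compares the network with its linearization by a discrete Gr\"onwall inequality, with a separate case for the optimal learning rate. A further summation over time handles the test samples.

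In this paper, we make use of the fact that the linearized parameters travel along a straight line. We show that the Jacobian varies by order $M^{-1/2}$ in a tube of radius $M^{-1/4}$ around a segment of this line. A single induction then keeps the true parameters within order $M^{-1/2}$ of the linearized ones, and hence inside the tube. There is no Gr\"onwall inequality, no case distinction, and no separate argument for test samples. We also prove the required facts about random initialization, so no result on neural networks is imported.

\section{Related work}

The theorem, the isotropic condition, and the formulas for the update and the linearized parameters are due to Karakida and Osawa \cite{ko}. Zhang et al.\ \cite{zhang} had derived the fast convergence of exact NGD from the full rank and the stability of the Jacobian. Lee et al.\ \cite{lee} proved linearization for gradient descent in the regime of the neural tangent kernel (NTK) \cite{jacot}. From these works we keep the idea of trapping the iterates by induction, and the layer-by-layer perturbation of forward and backward signals.

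Liu et al.\ \cite{liu} traced the stability of the Jacobian to the small $\ell_\infty$ norm of backpropagated signals. Their estimate holds on a ball and carries logarithmic factors, as do recent linearization theorems built on it \cite{plenk}. On a ball a logarithm cannot be avoided (Section C; compare \cite[Appendix A.2]{plenk}). We use an $\ell_4$ version of their observation.

Our treatment of the initialization uses known techniques: conditioning on the output weights \cite{allenzhu}, Gaussian conditioning in the backward pass \cite{arora,yang}, and Hermite expansions \cite{daniely,jacot,oymak}. What we add is the restriction to a tube, the fourth-moment estimate on it, and the single induction that replaces the separate convergence and comparison arguments.

\section{Preliminaries}

\subsection{Networks and layer-wise NTK}

We write layers as superscripts and time as a subscript. For $L\ge2$, $\sigma_w>0$ and $\sigma_b\ge0$, the network is
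\begin{equation}
u^l=\frac{\sigma_w}{\sqrt{M_{l-1}}}W^lh^{l-1}+\sigma_bb^l\in\mathbb R^{M_l},\qquad h^l=\phi(u^l)\qquad(l=1,\dots,L),
\end{equation}
with input $h^0$ and output $f=u^L\in\mathbb R^C$. The entries of $\theta^l=[W^l,b^l]$ are initially independent $\mathcal N(0,1)$. The hidden widths are proportional to $M\to\infty$. Everything else is fixed, including the training inputs $x=(x_1,\dots,x_N)$, their labels $y\in\mathbb R^{CN}$, and a finite list $x'$ of arbitrary test inputs, which may contain training inputs.

Let $g=f(x)-y$ and $\mathcal L=\|g\|^2/2N$. Let $J=[J^1,\dots,J^L]$ be the Jacobian of $f$ in $\theta$, split by layers, and put $\Theta_l(x',x)=J_0^l(x')J_0^l(x)^\top/N$. An omitted argument means the training inputs. The norm $\|\cdot\|$ is Euclidean for vectors, including $\theta$, and spectral for matrices.

\begin{as}
The function $\phi$ is differentiable and is not a polynomial. Both $\phi$ and $\phi'$ are $\Lambda(R)$-Lipschitz on $[-R,R]$, where $\Lambda\ge1$ is nondecreasing and $\log\Lambda(R)=o(R^2)$.
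\end{as}

\begin{as}
The training inputs are distinct unit vectors. If $\sigma_b=0$, no two of them are antipodal.
\end{as}

We call constant $\Lambda$ the \emph{Lipschitz case}. It is the setting of \cite{lee}, whose assumptions are adopted in \cite{ko}. The condition on antipodal pairs is weaker than the one used in \cite[Lemma B.3]{ko}, namely $\sigma_b>0$ or linearly independent inputs. Section C shows that neither it nor the restriction on growth can simply be omitted.

``With high probability'' (w.h.p.) means with probability tending to one, and $X=O_P(Y)$ means that $X/Y$ is bounded in probability. We write
\[
X\lesssim Y\quad\text{if}\quad X=O_P\big(\Lambda(c\sqrt{\log M})^c\,Y\big)\ \text{ for some constant }c>0.
\]
In the Lipschitz case this is just $X=O_P(Y)$. In general the extra factor is $M^{o(1)}$. Such bounds can be added and multiplied.

\subsection{Layer-wise NGD for over-parameterized models}

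Let $S=\mathrm{diag}(J^1,\dots,J^L)$, and let $\Sigma$ be a symmetric invertible $L\times L$ matrix. The layer-wise FIM of \cite{ko} and its NGD are
\begin{equation}
G=S^\top(\Sigma\otimes I_{CN})S/N,\qquad \theta_{t+1}=\theta_t-\eta G_t^+\nabla\mathcal L(\theta_t),\label{ngd}
\end{equation}
where $+$ denotes the pseudo-inverse. Put
\[
w=\Sigma^{-1}1_L,\qquad\alpha=1_L^\top w,\qquad q=1-\alpha\eta,\qquad\bar\Theta(x',x)=J_0(x')G_0^+J_0^\top/N.
\]
Suppose that every $J^l$ has full row rank. Then $G$ and $S^\top$ have the same range. The matrix $X=S^\top(SS^\top)^{-1}(w\otimes I_{CN})$ has its columns in this range and satisfies $GX=J^\top/N$. Hence $X=G^+J^\top/N$, which is also the zero damping limit of $(G+\rho I)^{-1}J^\top/N$. The update is therefore
\begin{equation}
\theta_{t+1}=\theta_t-P_tg_t,\qquad\text{where $P$ has blocks}\quad P^l=\eta w_l\,J^{l\top}(J^lJ^{l\top})^{-1}.\label{update}
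\end{equation}
Multiplying $P_0$ by $J_0(x')/\eta$ gives
\begin{equation}
\bar\Theta(x',x)=\sum_{l=1}^L(\Sigma^{-1}1_L)_l\,\Theta_l(x',x)\Theta_l^{-1},\qquad\bar\Theta=\alpha I.\label{iso}
\end{equation}
The second identity is the \emph{isotropic condition}. Equivalently, $J_0P_0=(1-q)I$.

\subsection{Overview of the proof}

Let $|q|<1$. If $J$ and $P$ were frozen at initialization, we would have $g_t=q^tg_0$ and
\begin{equation}
\theta_t=\theta_0+(1-q^t)d,\qquad d:=-P_0g_0/(1-q),\label{line}
\end{equation}
with the convention $0^0=1$. Since $0\le1-q^t\le2$, we work in the convex \emph{tube}
\begin{equation}
U_r=\{\theta_0+sd+e:\ 0\le s\le2,\ \|e\|\le r\}.\label{tube}
\end{equation}
A step of length one in an arbitrary direction can change a single pre-activation by order one. A step along $d$ spreads its effect over the whole layer, because the hidden-layer gradients are linear in the Gaussian output weights. For $r=M^{-1/4}$, the pre-activations consequently move by order $r$ in $\ell_4$ norm throughout $U_r$. The backpropagated signals also have $\ell_4$ norm of order $r$. The nonlinear errors are entry-wise products of two such vectors, so their Euclidean norm has order $r^2$. Errors of this size cannot push the iterates out of a tube of radius $r$.

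\section{Layer-wise Fisher information}

The limiting dynamics found in \cite{ko} are
\begin{equation}
f_t^{\rm lin}(x')=f_0(x')+\bar\Theta(x',x)\bar\Theta^{-1}\big(I-(I-\eta\bar\Theta)^t\big)(y-f_0).\label{lin}
\end{equation}

\begin{thm}\label{main}
Let Assumptions 1 and 2 hold, let $\Sigma$ be symmetric and invertible, and let $0<\alpha\eta<2$. Then w.h.p.\ every $J_t^l$ has full row rank at all times, and the identities \eqref{iso} hold. The iterates \eqref{ngd} satisfy
\begin{equation}
\sup_{t\ge0}\|f_t(x')-f_t^{\rm lin}(x')\|\lesssim M^{-1/2},\qquad
\sup_{t\ge0}\|\theta_t-\theta_0-(1-q^t)d\|\lesssim M^{-1/2}.\label{bounds}
\end{equation}
Moreover, w.h.p.\ $\|f_t-y\|\le(|q|+\beta)^t\|f_0-y\|$ for all $t$, where $\beta\lesssim M^{-1/2}$.
\end{thm}

For positive definite $\Sigma$ this is Theorem 4.1 of \cite{ko}. In the Lipschitz case it also gives the rates that their Theorems A.2 and A.3 state for these dynamics. The proof is in the Supplementary Materials: Section A contains the induction, and Section B verifies its hypotheses.

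\begin{col}\label{cor}
If $\eta=c/\alpha$ with $0<c<2$, then w.h.p.\ $\theta_t$ converges to a point of zero loss. For $c=1$, one iteration gives $\|f_1-y\|\lesssim M^{-1/2}$.
\end{col}

\subsection{Block-diagonal case}

For $\Sigma=I$ we have $w=1_L$ and $\alpha=L$. The optimal learning rate is $1/L$, and each layer removes an equal share of the residual.

\subsection{Block tri-diagonal case}

Let $\Sigma_{ij}=1$ for $|i-j|\le1$ and $\Sigma_{ij}=0$ otherwise. Its determinant obeys $D_L=D_{L-1}-D_{L-2}$ with $D_1=1$ and $D_2=0$. Thus $\Sigma$ is invertible exactly when $L\not\equiv2\pmod3$, as computed in \cite[Lemma 4.3]{ko}. That lemma also calls $\Sigma$ positive definite, which the vanishing minor $D_2$ rules out. Theorem \ref{main} needs only invertibility, so it justifies their conclusion. Direct substitution gives
\[
w=(0,1,0,\dots,0,1,0)\ \text{ for }L=3s,\qquad w=(1,0,0,\dots,1,0,0,1)\ \text{ for }L=3s+1.
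\]
Hence $\alpha=s$ and $\alpha=s+1$, respectively, and only every third layer is updated.

\section{Conclusion and future directions}

The isotropic condition makes the linearized trajectory straight. This reduces the analysis of layer-wise NGD to one estimate on a tube and one induction. We have not treated the Kronecker-factored and unit-wise approximations, which are separate results of \cite{ko}. Lemma \ref{track} applies to any isotropic preconditioner, so it may also be useful for these and for other architectures.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\part*{Supplementary Materials}

\section{Dynamics in a tube: General formulation}

This section is deterministic. Let $g$ be any $C^1$ map with Jacobian $J$, let $P$ be a matrix-valued map, and let $\theta_{t+1}=\theta_t-P_tg_t$. Define $d$ and $U_r$ by \eqref{line} and \eqref{tube}.

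\begin{lem}\label{track}
Suppose $J_0P_0=(1-q)I$ with $|q|<1$, and let $K$ bound $\|J_0\|$, $\|P_0\|$, $\|g_0\|$ and $(1-|q|)^{-1}$. Suppose that $\|J-J_0\|\le\varepsilon$ and $\|P-P_0\|\le\varepsilon$ on $U_r$, where $13K^5\varepsilon\le r\le1$. Then $p:=|q|+3K\varepsilon<1$, and for all $t$,
\[
\theta_t\in U_r,\qquad\|\theta_t-\theta_0-(1-q^t)d\|\le13K^5\varepsilon,\qquad\|g_t\|\le p^t\|g_0\|.
\]
\end{lem}

\begin{proof}
The hypotheses give $K\ge1$, $1-p\ge1/(2K)$, and $\|P\|\le2K$ on $U_r$. The case $t=0$ is trivial. Suppose $\theta_0,\dots,\theta_t\in U_r$. For $j<t$, let $\tilde J_j$ be the average of $J$ over the segment $[\theta_j,\theta_{j+1}]\subset U_r$. Then
\[
g_{j+1}=(I-\tilde J_jP_j)g_j=(qI+E_j)g_j,\qquad\|E_j\|=\|J_0P_0-\tilde J_jP_j\|\le3K\varepsilon.
\]
Expanding the product of these factors gives $\|g_j-q^jg_0\|\le(p^j-|q|^j)\|g_0\|$ for $j\le t$, and in particular $\|g_t\|\le p^t\|g_0\|$. Therefore
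\begin{align*}
\|\theta_{t+1}-\theta_0-(1-q^{t+1})d\|
&=\Big\|\sum_{j=0}^t\big[P_j(g_j-q^jg_0)+q^j(P_j-P_0)g_0\big]\Big\|\\
&\le2K^2\Big(\frac1{1-p}-\frac1{1-|q|}\Big)+K^2\varepsilon\le13K^5\varepsilon.
\end{align*}
This is at most $r$, so $\theta_{t+1}\in U_r$.
\end{proof}

\section{Layer-wise NGD}

Besides elementary probability, we use three textbook facts. Here $\odot$ is the entry-wise product.
\begin{itemize}
\item An $m\times n$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt n$.
\item The normalized Hermite polynomials $H_j$ form an orthonormal basis of $L^2(\mathcal N(0,1))$. For jointly Gaussian standard variables $\xi,\xi'$ with correlation $\tau$, we have $\mathbb EH_i(\xi)H_j(\xi')=\tau^j1_{i=j}$.
\item For positive semidefinite $A$ and $B$, Schur's inequality states $\lambda_{\min}(A\odot B)\ge\lambda_{\min}(A)\min_iB_{ii}$.
\end{itemize}

In this section $x_n$ ranges over the training and test inputs. Put $a^l=(\sigma_wh^l/\sqrt{M_l},\,\sigma_b)$, so that $u^l=\theta^la^{l-1}$. For one input and one output coordinate $f^{(k)}$, backpropagation reads
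\begin{equation}
\delta^L=e_k,\quad v^l=\frac{\sigma_w}{\sqrt{M_l}}(W^{l+1})^\top\delta^{l+1},\quad\delta^l=\phi'(u^l)\odot v^l,\quad\nabla_{\theta^l}f^{(k)}=\delta^l(a^{l-1})^\top.\label{bp}
\end{equation}

\subsection{Random initialization}

All quantities in this subsection are evaluated at $\theta_0$.

\paragraph{Forward signals.}
Let $\hat Q_l$ and $\hat\Xi_l$ be the Gram matrices of the vectors $a^{l-1}(x_n)$ and $\phi'(u^l(x_n))/\sqrt{M_l}$, respectively. Set $Q_1=\hat Q_1$ and
\[
Q_{l+1}=\sigma_w^2\,\mathbb E\phi(\xi)\phi(\xi)^\top+\sigma_b^211^\top,\qquad\Xi_l=\mathbb E\phi'(\xi)\phi'(\xi)^\top,\qquad\xi\sim\mathcal N(0,Q_l).
\]
Given the layers below $l$, the vectors $(u_i^l(x_n))_n$, $i\le M_l$, are independent $\mathcal N(0,\hat Q_l)$. Since $\phi$ and $\phi'$ grow at most like $e^{o(u^2)}$, their Gaussian moments are finite and continuous in the covariance. Chebyshev's inequality and induction on $l$ give $\hat Q_l\to Q_l$ and $\hat\Xi_l\to\Xi_l$ in probability.

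It follows that $\|a^{l-1}\|$ and $\|g_0\|$ are $O_P(1)$. By a union bound, $\|u^l\|_\infty\le c\sqrt{\log M}$ w.h.p.\ for some constant $c$. Thus
\begin{equation}
\text{$\phi$ and $\phi'$ have Lipschitz constants $\lesssim1$ within distance $1$ of all initial pre-activations.}\label{lip}
\end{equation}
As $\|W^l\|=O_P(\sqrt M)$, we have $\|\partial u^{l+1}/\partial u^l\|\lesssim1$. By the chain rule, $T^l:=\partial u^l/\partial\theta$ satisfies $\|T^l\|\lesssim1$ for all $l\le L$.

\paragraph{Backward signals.}
Call a vector \emph{spread} if it equals $Bz/\sqrt M$, where $z^\top$ is a row of $W^L$, the matrix $B$ depends only on the hidden layers $\theta^1,\dots,\theta^{L-1}$, and $\|B\|\lesssim1$. By \eqref{bp}, the vectors $v^l$, $\delta^l$ and $\nabla_{\theta^l}f^{(k)}$ are spread for $l<L$. Conditionally on $B$,
\[
\mathbb E\|Bz\|^2=\|B\|_F^2\le\|B\|^2\operatorname{rank}B,\qquad\mathbb E\|Bz\|_4^4\le3\|B\|^2\|B\|_F^2.
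\]
Since $\operatorname{rank}B\le M_{L-1}$, Markov's inequality shows that a spread vector $v$ satisfies
\begin{equation}
\|v\|\lesssim1,\qquad\|v\|_4\lesssim M^{-1/4},\qquad\|\Pi v\|\lesssim M^{-1/2},\label{spread}
\end{equation}
where $\Pi$ is any orthogonal projection of bounded rank determined by the hidden layers.

\begin{lem}\label{kernel}
In probability, $N\Theta_l\to\sigma_w^{2(L-l)}I_C\otimes(Q_l\odot\Xi_l\odot\dots\odot\Xi_{L-1})$. On the training inputs the limit is positive definite. In particular, $\|\Theta_l^{-1}\|=O_P(1)$.
\end{lem}

\begin{proof}
\emph{(i) Limit.} Fix $l<L$, and let $\Pi$ project onto the span of the $h^l(x_n)$. Condition on $W^{l+1}\Pi$ and on all parameters other than $W^{l+1}$. This fixes every $u^l$ and $\delta^{l+1}$. If $W'$ is an independent copy of $W^{l+1}$, then $\tilde W=W^{l+1}(I-\Pi)+W'\Pi$ is conditionally standard Gaussian. Put $\tilde v=\sigma_w\tilde W^\top\delta^{l+1}/\sqrt{M_l}$. Its entries are conditionally independent centered Gaussians of variance $\lesssim1/M$. Together with \eqref{spread}, this gives
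\[
\|v^l-\tilde v\|=\|\Pi v^l-\Pi\tilde v\|\lesssim M^{-1/2}.
\]
Take the signals $\delta^l$ and $\bar\delta^l$ of two input--output pairs $(x_n,k)$ and $(x_m,\bar k)$. Replacing each $v^l$ by its $\tilde v$ changes $\langle\delta^l,\bar\delta^l\rangle$ by $\lesssim M^{-1/2}$. The result is a sum of $M_l$ conditionally independent terms, with total mean $\sigma_w^2(\hat\Xi_l)_{nm}\langle\delta^{l+1},\bar\delta^{l+1}\rangle$ and total variance $\lesssim1/M$. Downward induction from $\langle\delta^L,\bar\delta^L\rangle=1_{k=\bar k}$ gives the limit, because the corresponding entry of $N\Theta_l$ is $(\hat Q_l)_{nm}\langle\delta^l,\bar\delta^l\rangle$.

\emph{(ii) Positivity.} Restrict to the training inputs. Suppose $Q_l=\kappa^2R$, where $\kappa>0$, $R_{nn}=1$, and $|R_{nm}|<1$ for $n\ne m$. For $l=1$ this follows from Assumption 2. For $\psi\in\{\phi,\phi'\}$, expand $\psi(\kappa\,\cdot)=\sum_jc_jH_j$. Then
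\[
\mathbb E\psi(\xi)\psi(\xi)^\top=\sum_jc_j^2R^{\odot j}.
\]
Every term is positive semidefinite, $R^{\odot j}\to I$, and infinitely many $c_j$ are nonzero because $\psi$ is not a polynomial. So $\Xi_l$ and $Q_{l+1}$ are positive definite. As $Q_{l+1}$ has constant diagonal, it again has the supposed form. Induction and Schur's inequality finish the proof.
\end{proof}

\subsection{Stability of the Jacobian in the tube}

\begin{lem}\label{stable}
Let $r=M^{-1/4}$. For every training or test input, $\sup_{\theta\in U_r}\|J(x_n)-J_0(x_n)\|\lesssim r^2$.
\end{lem}

\begin{proof}
Let $\Delta$ denote the value at $\theta$ minus the value at $\theta_0$. All bounds below hold for the supremum over $\theta\in U_r$. For $l<L$, the linear parts of $\Delta u^l$ and $\Delta h^l$ are $\dot u^l=T^l\Delta\theta$ and $\dot h^l=\phi'(u_0^l)\odot\dot u^l$.

\emph{(i) Linear part.} By \eqref{update} and Lemma \ref{kernel}, $d$ is a linear combination of the $LCN$ initial gradients $\nabla_{\theta^j}f^{(k)}(x_m)$, padded with zeros, with coefficients of size $\lesssim1$. Hence $\|\Delta\theta\|\lesssim1$. For $l<L$, the matrix $T^l$ depends only on the hidden layers. It sends the gradients with $j=L$ to zero and the others to spread vectors. The triangle inequality and \eqref{spread} give $\|T^ld\|_4\lesssim r$, regardless of how the coefficients depend on $W^L$. Thus
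\[
\|\dot u^l\|\lesssim1,\qquad\|\dot u^l\|_4\le2\|T^ld\|_4+\|T^l\|r\lesssim r.
\]

\emph{(ii) Forward pass.} We show by induction that $\|\Delta u^l-\dot u^l\|\lesssim r^2$ for $l<L$. The difference vanishes for $l=1$. If the bound holds for $l$, then $\|\Delta u^l\|\lesssim1$ and $\|\Delta u^l\|_4\lesssim r$. In particular, $\|\Delta u^l\|_\infty\le1$ w.h.p., so \eqref{lip} applies. It gives $\|\Delta h^l\|\lesssim1$ and, by Taylor's formula in each coordinate,
\[
\|\Delta h^l-\dot h^l\|\lesssim\|\Delta u^l\|_4^2+\|\Delta u^l-\dot u^l\|\lesssim r^2.
\]
The bound for $l+1$ now follows from
\[
\Delta u^{l+1}-\dot u^{l+1}=\frac{\sigma_w}{\sqrt{M_l}}\big[W_0^{l+1}(\Delta h^l-\dot h^l)+\Delta W^{l+1}\Delta h^l\big].
\]
Along the way we have obtained $\|\Delta u^l\|_4\lesssim r$ and $\|\Delta a^l\|\lesssim r^2$ for all $l<L$.

\emph{(iii) Backward pass.} By \eqref{bp},
\[
\Delta\delta^l=\phi'(u^l)\odot\frac{\sigma_w}{\sqrt{M_l}}\big[(W^{l+1})^\top\Delta\delta^{l+1}+(\Delta W^{l+1})^\top\delta_0^{l+1}\big]+\big(\phi'(u^l)-\phi'(u_0^l)\big)\odot v_0^l.
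\]
By \eqref{lip}, Cauchy--Schwarz and \eqref{spread}, the last term has norm $\lesssim\|\Delta u^l\|_4\|v_0^l\|_4\lesssim r^2$. Hence $\|\Delta\delta^l\|\lesssim\|\Delta\delta^{l+1}\|+r^2$, and $\Delta\delta^L=0$ gives $\|\Delta\delta^l\|\lesssim r^2$. Both factors of $\nabla_{\theta^l}f^{(k)}=\delta^l(a^{l-1})^\top$ therefore have norm $\lesssim1$ and change by $\lesssim r^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}

By Lemma \ref{kernel}, the $J_0^l$ have full row rank w.h.p., which gives \eqref{iso}. Let $r=M^{-1/4}$. By Lemma \ref{stable}, $\|J^lJ^{l\top}-N\Theta_l\|\lesssim r^2$ on $U_r$. So w.h.p.\ $J^lJ^{l\top}$ is invertible throughout $U_r$, with inverse of norm $\lesssim1$, and \eqref{update} holds there. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ then gives $\|P-P_0\|\lesssim r^2$ on $U_r$.

We may thus take $K\lesssim1$ and $\varepsilon\lesssim r^2$ in Lemma \ref{track}, and its hypothesis $13K^5\varepsilon\le r$ holds w.h.p. The lemma keeps every $\theta_t$ in $U_r$. It also gives the second bound in \eqref{bounds}, and the decay of the residual with $\beta=3K\varepsilon$. The steps $P_tg_t$ decay geometrically, so $\theta_t$ converges and the corollary follows.

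Finally, \eqref{iso}, \eqref{line} and \eqref{lin} give $f_t^{\rm lin}(x')=f_0(x')+(1-q^t)J_0(x')d$. If $\tilde J$ is the average of $J(x')$ over the segment $[\theta_0,\theta_t]\subset U_r$, then
\[
f_t(x')-f_t^{\rm lin}(x')=\big(\tilde J-J_0(x')\big)(\theta_t-\theta_0)+J_0(x')\big(\theta_t-\theta_0-(1-q^t)d\big).
\]
Both terms have norm $\lesssim r^2=M^{-1/2}$, uniformly in $t$. \qed

\section{Remarks on the hypotheses}

Nothing in this section is used in the proof.

\paragraph{Antipodal inputs.}
Assumption 2 is used only for positivity in Lemma \ref{kernel}, so the theorem holds whenever those limits are positive definite. Distinctness alone is not enough. If $\sigma_b=0$ and $\phi=\tanh$, the network is odd and cannot fit the same nonzero label at $x_1$ and $-x_1$.

\paragraph{A ball loses a logarithm.}
Take $L=2$, $N=C=M_0=1$, $x_1=\sigma_w=1$ and $\sigma_b=0$. Then $f=M^{-1/2}\sum_iz_i\phi(u_i)$, where the parameters $u_i,z_i$ are initially standard Gaussian. Let $\phi=\sin$, and choose $i$ to maximize $|z_i|$. Moving $u_i$ by at most $\pi$ can change $\cos u_i$ by at least $1$. The Jacobian then changes by at least $|z_i|/\sqrt M\sim\sqrt{2\log M/M}$. So the bound on a ball quoted in \cite[Lemma A.1]{ko} needs a logarithmic factor. The tube recovers the rate $M^{-1/2}$ that was deduced from it.

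\paragraph{Growth of the activation.}
Local Lipschitz continuity with no growth restriction is not enough. In the same network, take $\phi(u)=e^{u^6}$, $y=0$, $\Sigma=I$ and $\eta=1/2$, so that $f_1^{\rm lin}=0$. With $F=\sum_jz_j\phi(u_j)$, the first step is
\[
\Delta z_i=-\frac{F\phi(u_i)}{2\sum_j\phi(u_j)^2},\qquad\Delta u_i=-\frac{Fz_i\phi'(u_i)}{2\sum_jz_j^2\phi'(u_j)^2}.
\]
Let $u_*^2$ be the largest of the $u_i^2$. It is asymptotic to $2\log M$, and its gap to the second largest converges in law to an exponential variable. Hence $\max_{i\ne*}\phi(u_i)/\phi(u_*)$ is w.h.p.\ smaller than any fixed negative power of $M$, and all other units are negligible before and after the step. Up to factors $1+o_P(1)$, we get $\Delta z_*=-z_*/2$ and $\Delta u_*=-1/(12u_*^5)$. Therefore $f_1/f_0\to e^{-1/2}/2$ while $|f_0|\to\infty$, both in probability, and $f_1-f_1^{\rm lin}$ diverges.

\end{document}
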